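# The Cost of Absence of Arbitrage in Risk Neutral Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether an estimator of the risk neutral density (RND) can be free of arbitrage and still price every option portfolio about as accurately as the quotes do. We observe $n$ put prices with independent Gaussian errors, at strikes spread evenly over $[0,1]$. On this range, the RND is a known piecewise monotone floor plus a nonnegative function in a $\beta$-Hölder ball. The quotes price every portfolio of unit Euclidean norm with a bounded mean squared error, and so does the uncorrected Landweber-Fridman estimator with enough iterations. We find the smallest worst-case error available to estimators that are densities, up to a logarithmic factor in general and up to constants in the main cases. It is of order $n^{1/(2\beta+5)}$ for the zero floor and has the same exponent for a lognormal floor. For a floor proportional to $s^q$ and $\beta>1/2$, it is bounded if and only if $q\le\beta$. For $\beta<1/2$, it diverges even if the floor is bounded away from zero.

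**Keywords:** Risk neutral density, density correction, shape restrictions, minimax rate, Landweber-Fridman, tails.

## 1 Introduction

An estimated risk neutral density is used to value many positions at once. To rule out arbitrage among these values, the estimate should be nonnegative and integrate to one. Since the true RND has both properties, imposing them is usually regarded as harmless.

The literature imposes them in two ways. The first builds the restrictions into the fit, as in Aït-Sahalia & Duarte (2003), Bondarenko (2003), Yatchew & Härdle (2006) and Fengler (2009). The second repairs an unrestricted input. Cohen et al. (2020) repair the quotes, and Zhong (2026) documents that the choice of repair affects hedges. Carrasco & Tsafack (2022) estimate the RND by Landweber-Fridman (LF) iteration and then apply the correction of Glad et al. (2003). They justify this step by its effect on the integrated squared error of the density. However, they tune the method by its pricing error, which is also their criterion on market data.

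This raises the question of what a density correction does to prices. A portfolio of quoted options can always be valued at the quotes. If its weights have Euclidean norm one, the mean squared error (MSE) is the variance $\sigma^2$ of a single quote. Can any correction, or any other arbitrage-free method, keep this accuracy for each portfolio?

The contribution of this paper is to show that in general none can, and to measure the loss. We work with Gaussian errors, puts with evenly spread strikes on a bounded interval starting at zero, and Hölder perturbations of a known floor. The loss depends on the smoothness of the perturbation and on the size of the region where the floor is small. Our lower bounds apply to every estimator that is a density. We match them, up to constants for thin and for fat tails, with corrections designed for prices. For the zero floor, truncating a linear estimator at zero loses a further power of $n$.

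This paper is related to the literature on constrained estimation. Somekh-Baruch et al. (2016) show that estimators confined to a parameter set with an extreme point are typically biased, without giving a rate. Low (1995) and Derumigny & Schmidt-Hieber (2023) bound the bias from below given a bound on the variance. Our bias bounds need no variance restriction. Wang (2026) obtains the order of the bias of one estimator, least squares, in multivariate convex regression. Donoho (1994) treats the minimax estimation of one linear functional at a time. Lim & Zhang (2026) do so for basket options, and also construct a probability-valued estimator that is optimal in Wasserstein loss. Bickel & Ritov (2003) ask when one rate-optimal estimator can be plugged into many functionals. Here we do not require rate optimality for the density, so positivity is the only obstacle.

The closest result that we know comes from data privacy. Abowd et al. (2021) use the same type of criterion, the largest MSE over a list of queries. They show that releasing nonnegative counts costs a logarithmic factor for a list of disjoint counts and their total. Proposition 4 below is an analogue of their finding. To our knowledge, the polynomial rates and their dependence on smoothness and tails are new.

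Section 2 presents the model and the estimators. Section 3 states the rates. Section 4 applies them to power and lognormal tails. Section 5 concludes. The proofs are in the Appendix.

## 2 Pricing portfolios with an estimated density

### 2.1 Option prices and portfolio risk

We set the interest rate to zero and scale the strikes $\kappa_i$ to lie in $[0,1]$. The put quotes satisfy

$$Y_i=P_f(\kappa_i)+\varepsilon_i,\qquad P_f(\kappa)=\int_0^\infty(\kappa-s)_+f(s)\,ds,\qquad i=1,\dots,n.$$

On $(0,1)$, we write $f=f_0+u$, where $f_0$ is a known floor and $u\ge0$ has smoothness $\beta$. The choice $f_0=0$ imposes smoothness only. We set $f_0=0$ outside $(0,1)$. The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the Euclidean norm is $|\cdot|$.

A portfolio holds $w_i$ units of put $i$. The *portfolio risk* of an estimator $\hat f$ is

$$R(\hat f,f)=\max_{|w|=1}\mathbb E_f\Big[\Big(\sum_{i=1}^n w_i\big(P_{\hat f}(\kappa_i)-P_f(\kappa_i)\big)\Big)^2\Big].$$

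The maximum is outside the expectation, so the portfolio cannot depend on the errors. We call $\hat f$ *arbitrage-free* if it is always a probability density on $[0,\infty)$.

### 2.2 The Landweber-Fridman estimator

Let $Z_i(s)=(\kappa_i-s)_+$, $\hat Kg=n^{-1}\sum_i\langle Z_i,g\rangle Z_i$ and $\hat C=n^{-1}\sum_iY_iZ_i$. Note that $\operatorname{tr}\hat K\le1$. For a fixed $\omega\in(0,1]$ and an integer $1/\alpha$, the LF estimator is

$$\hat f_\alpha=\omega\sum_{l=0}^{1/\alpha-1}(I-\omega\hat K)^l\hat C .$$

Let $\ddot f_\alpha$ be the corrected version in Carrasco & Tsafack (2022). If $\int(\hat f_\alpha)_+\ge1$, it equals $(\hat f_\alpha-\xi)_+$, with $\xi$ chosen to give mass one. Otherwise the missing mass is spread over a long interval. With their suggested length, of order $n$, this adds at most $1/n$ to $(\hat f_\alpha)_+$.

### 2.3 A density correction for prices

Put

$$h_n=n^{-1/(2\beta+5)},\qquad \delta_n=h_n^\beta,\qquad \tau_j=n^{-1/2}2^{5j/2}.$$

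Here $h_n$ and $\delta_n$ are the usual bandwidth and error for estimating $f=P_f''$, and $\tau_j$ is the noise level of the density at scale $2^{-j}$. Choose integers $J,J'$ with $2^{-J}\asymp h_n$ and $2^{J'}\asymp n^{1/(2\beta+4)}$.

Cohen et al. (1993) provide an orthonormal basis $(\psi_{jk})$ of $L^2[0,1]$ made of $C^2$ functions with the following properties. The lowest level consists of finitely many scaling functions. At each higher level $j$, the wavelets $\psi_{jk}$, $0\le k<2^j$, are orthogonal to polynomials of degree at most $\beta+2$. For a constant $D\ge1$, they are supported in $I_{jk}=[(k-D)2^{-j},(k+D)2^{-j}]$ and satisfy $|\psi_{jk}^{(r)}|\le D2^{j(r+1/2)}$ for $r\le2$.

The estimator has three steps.

1. Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal bins. Let $\bar Y$ be the step function whose values are the bin averages of $Y_i-P_{f_0}(\kappa_i)$, and put $X_{jk}=\langle\bar Y,\psi_{jk}\rangle$.

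2. Let $m_{jk}=\inf_{I_{jk}}f_0$ and, for a small constant $c_*>0$,
$$d_{jk}=c_*n^{-1/2}(m_{jk}/\tau_j)^{1/2}\,1\{\tau_j\le m_{jk}\}.$$
Writing $[x]_d$ for the point of $[-d,d]$ nearest to $x$, set
$$G=P_{f_0}+\sum_{j\le J}\sum_kX_{jk}\psi_{jk}+H,\qquad H=\sum_{J<j\le J'}\sum_k[X_{jk}]_{d_{jk}}\psi_{jk}.$$

3. Project $G$ in $L^2[0,1]$ on the compact convex set $\mathcal C$ of convex, nondecreasing, 1-Lipschitz functions that vanish at zero. The result is the put price function of a probability measure. Convolve this measure with the uniform law on $[0,1/n]$ to obtain a density. This last operation moves each price by at most $1/n$.

Smoothing followed by projection is a standard device (Mammen et al., 2001). The additional term $H$ removes as much of the smoothing bias as the floor allows.

## 3 Asymptotic properties

### 3.1 Assumptions and the unrestricted benchmark

**A1.** The strikes are nonrandom. For some $c_0>0$, each of the $\lfloor\sqrt n\rfloor$ bins contains between $c_0\sqrt n$ and $\sqrt n/c_0$ strikes.

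**A2.** The errors are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed and known.

**A3.** The floor $f_0$ is nonnegative, bounded, and piecewise monotone with finitely many pieces. Moreover, $\int_0^1f_0<1$.

**A4.** For fixed $\beta,L>0$, $f$ belongs to the set $\mathcal F$ of densities on $[0,\infty)$ that equal $f_0+u$ on $(0,1)$, with $u\ge0$ and $\|u\|_{C^\beta[0,1]}\le L$.

Assumption A1 holds for a regular grid. It also holds almost surely for large $n$ if the strikes are i.i.d. with a density bounded above and away from zero on $[0,1]$. The results are then conditional on the strikes. Assumption A3 leaves some mass beyond the last strike. In A4, the Hölder radius $L$ may be arbitrarily small, so the results are local around $f_0$.

Below, $c$ and $C$ are positive constants that do not depend on $n$, on $f\in\mathcal F$ or on the estimator. Rate statements hold for all large $n$.

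**Proposition 1.** *Under A1–A4, $R(\hat f_\alpha,f)\le\sigma^2+n\alpha\|f\|^2/(2\omega)$.*

Hence the uncorrected estimator is asymptotically as accurate as the quotes when $n\alpha\to0$.

### 3.2 The minimax rate for arbitrage-free estimators

Define

$$\mathcal R_n=\inf_{\hat f\text{ arbitrage-free}}\ \sup_{f\in\mathcal F}R(\hat f,f).$$

Let $\ell(y)$ be the length of $\{s\in(0,1):f_0(s)\le y\}$, and put

$$p=\frac{4\beta+8}{5},\qquad \Psi_n=1+n^{(1-2\beta)/5}\int_0^1\max\{f_0(s),\delta_n\}^{-p}\,ds .$$

**Proposition 2.** *Assume A1–A4.*

*(i) For every floor,*
$$c\,\Psi_n(\log n)^{-1-p/2}\le\mathcal R_n\le C\,\Psi_n\qquad\text{and}\qquad\mathcal R_n\ge c\Big(1+\frac{\ell(\delta_n)}{h_n}\Big).$$
*The estimator of Section 2.3 attains the upper bound.*

*(ii) (Thin tails.) If $\ell(xy)\le Cx^{p'}\ell(y)$ for some $p'<p$ and all $x\ge1$, $y>0$, then*
$$\mathcal R_n\asymp1+\ell(\delta_n)/h_n .$$

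*(iii) (Fat tails.) If $\int_0^1f_0^{-p'}<\infty$ for some $p'>p$, then*
$$\mathcal R_n\asymp1+n^{(1-2\beta)/5}(\log n)^{-(2\beta+4)/5}.$$

**Remarks.**

1. The ratio $\ell(\delta_n)/h_n$ counts the cells of one bandwidth on which the floor is below the estimation error. Each such cell forces a bias in a butterfly spread, and a portfolio can add these biases up.

2. There is no conflict with the usual argument for projections. Projecting the quotes on the arbitrage-free set reduces the trace of their MSE matrix. The portfolio risk is the largest eigenvalue of that matrix.

3. For $\beta<1/2$, the logarithmic gain in (iii) requires a second estimator, given in Appendix A.4. At fine scales it uses only unusually large empirical coefficients.

### 3.3 Truncation and finite books

For $f_0=0$, Proposition 2 gives $\mathcal R_n\asymp n^{1/(2\beta+5)}$. The usual correction does not reach this rate.

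**Proposition 3.** *Assume A1–A4 with $f_0=0$. For every estimator $\hat f$ that is linear in $Y$,*
$$\sup_{f\in\mathcal F}R(\hat f_+,f)\ge c\,n^{5/(2\beta+9)}.$$
*The same bound holds for $\ddot f_\alpha$ if $\alpha$ is nonrandom and $n\alpha^2\to\infty$.*

The condition $n\alpha^2\to\infty$ is the one imposed by Carrasco & Tsafack (2022). Our last result concerns a *book*, that is, a list of unit-norm portfolios announced before the estimator is chosen.

**Proposition 4.** *Assume A1–A4 with $f_0=0$, and let $2\le B\le2^{1/h_n}$. For every book of at most $B$ portfolios, some arbitrage-free estimator prices each of them with MSE at most $C\log B$, uniformly over $\mathcal F$. For some such book, every arbitrage-free estimator has MSE at least $c\log B$ for some portfolio in the book and some $f\in\mathcal F$.*

## 4 Application to power and lognormal tails

A floor proportional to $s^q$ corresponds to an exponential left tail of the log return. A smaller $q$ means a fatter tail. Let $q^*=5/(4\beta+8)$.

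**Corollary 1.** *Under A1–A4, $\mathcal R_n$ has the following exact order, where $A>0$ is a constant.*

| Floor on $(0,1)$ | Order of $\mathcal R_n$ |
|---|---|
| $0$ | $n^{1/(2\beta+5)}$ |
| Lognormal density with log-variance $\nu^2$ | $n^{1/(2\beta+5)}\exp\Big(-\nu\sqrt{\tfrac{2\beta}{2\beta+5}\log n}\Big)$ |
| $As^q$, $q>q^*$ | $1+n^{(1-\beta/q)/(2\beta+5)}$ |
| $As^q$, $0\le q<q^*$ | $1+n^{(1-2\beta)/5}(\log n)^{-(2\beta+4)/5}$ |

*For $q=q^*$, it lies between $c(1+n^{(1-2\beta)/5})$ and $C(1+n^{(1-2\beta)/5}\log n)$. In particular, for a power floor and $\beta>1/2$, $\mathcal R_n$ is bounded if and only if $q\le\beta$.*

Thus the cost grows polynomially in arbitrarily small Hölder neighborhoods of the Black-Scholes density. For $\beta>1/2$, a sufficiently fat left tail reduces it to a constant factor. Carrasco & Tsafack (2022) observed in simulations that fat tails favor their corrected estimator. Corollary 1 uses a different criterion and does not prove their conjecture, but it identifies one way in which fat tails help.

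## 5 Conclusion

Requiring an RND estimate to be a density can make some portfolio prices less accurate than the raw quotes by a power of $n$, even though the restriction is true. Under A1–A4 we have determined this power. The exponents are small, and we have not studied finite samples.

We close with three open questions.

1. **Adaptation.** Our estimators use $\beta$ and $f_0$. We do not know whether convex least squares, which uses neither, attains the same exponents.

2. **The critical tail.** For $q=q^*$ and $\beta\le1/2$, our bounds differ by a factor $\log n$.

3. **Other designs and errors.** Unbounded strikes would bring in the right tail. Our lower bounds also rely on the Gaussian likelihood.

## Appendix: Proofs

We repeatedly use

$$nh_n^5\delta_n^2=1,\qquad \tau_J\asymp\delta_n,\qquad n^{(1-2\beta)/5}=n^{1-p/2}=\delta_n^p/h_n,\qquad n2^{-j(2\beta+4)}=n^{1-p/2}\tau_j^{-p}.\tag{1}$$

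We also use the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013). If $F$ is $\Lambda$-Lipschitz, then $\operatorname{Var}F(Y)\le\sigma^2\Lambda^2$ and $\mathbb P(F(Y)\ge\mathbb EF(Y)+x)\le e^{-x^2/(2\sigma^2\Lambda^2)}$ for $x>0$.

### A.1 Proof of Proposition 1

Let $\mathcal Zg=(\langle Z_i,g\rangle)_{i\le n}$, so that $\hat K=\mathcal Z^*\mathcal Z/n$. The fitted prices are

$$\mathcal Z\hat f_\alpha=\big[I-(I-\omega\mathcal Z\mathcal Z^*/n)^{1/\alpha}\big]Y.$$

The matrix in brackets is symmetric with eigenvalues in $[0,1]$, so each unit portfolio has variance at most $\sigma^2$. The bias vector is $-\mathcal Z(I-\omega\hat K)^{1/\alpha}f$. Its squared norm is at most $n\|f\|^2\sup_{x\ge0}xe^{-2\omega x/\alpha}\le n\alpha\|f\|^2/(2\omega)$. ∎

### A.2 Lower bounds

**Lemma 1.** *Under A1–A4, $\mathcal R_n\ge c(1+\ell(\delta_n)/h_n)$. Moreover, uniformly over $\delta_n\le m\le1+2\sup f_0$,*
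$$\mathcal R_n\ge c\,n^{1-p/2}(\log n)^{-p/2}\,m^{-p}\ell(m).\tag{2}$$

*Proof.* We use a hypercube as in Assouad's method (Tsybakov, 2009), with three values per coordinate. We may assume that the estimator has finite risk.

**Step 1: the densities.** Take a smooth $g_1$ with values in $[0,1]$, supported in $(-0.1,0.1)$ and equal to one near zero. Put

$$g(s)=g_1(s-\tfrac12)-\tfrac12g_1(s-\tfrac14)-\tfrac12g_1(s-\tfrac34).$$

Since $\int g=\int sg(s)\,ds=0$, the function $P_g$ vanishes outside $(0,1)$. Let $g_0\ge0$ be smooth, compactly supported in $(0,1)$, and equal to one on the support of $g$.

Given $t\in[n^{-1/4},1]$ and $N$ disjoint cells $(x_k,x_k+t)\subset(0,1)$, set $a=c_1t^\beta$ and

$$u_\theta(s)=a\sum_{k=1}^N(g_0+\theta_kg)\Big(\frac{s-x_k}{t}\Big),\qquad\theta\in\{-1,0,1\}^N.$$

For a small fixed $c_1\le1$, each $f_0+u_\theta$ extends to a density $f_\theta\in\mathcal F$.

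Changing $\theta_k$ by one affects only the $O(nt)$ prices with strikes in cell $k$, each by at most $Cat^2$. The price vector therefore moves by a vector of norm $\sigma\rho$, where

$$\rho\le Ca\sqrt{nt^5}.\tag{3}$$

With the other coordinates fixed, write $\mathbb E_-,\mathbb E_0,\mathbb E_+$ for the expectations under $\theta_k=-1,0,1$. The likelihood ratios with respect to $\theta_k=0$ are $\exp(\pm\rho\zeta-\rho^2/2)$, where $\zeta$ is standard normal under $\theta_k=0$.

**Step 2: the portfolios.** In the part of cell $k$ where the rescaled $g$ equals one, take three intervals whose lengths and mutual distances are at least $ct$. By A1, we can form $\asymp nt$ disjoint triples of options with strikes $\kappa<\kappa'<\kappa''$, one in each interval.

If $\kappa'=r\kappa+(1-r)\kappa''$, the butterfly with weights $(r,-1,1-r)$ has a payoff with values in $[0,t]$. The payoff is supported in $[\kappa,\kappa'']$ and has integral $(\kappa'-\kappa)(\kappa''-\kappa')/2$. Add these butterflies and normalize to obtain a unit portfolio $w^k$. The vectors $w^k$ are orthonormal, and their payoffs $\pi_k$ satisfy

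$$\int\pi_k\ge c\sqrt{nt^5},\qquad 0\le\pi_k\Big/\!\int\pi_k\le C/t .$$

Let $T_k=\int\pi_k\hat f/\int\pi_k$. Under $f_\theta$, it estimates $y_k+a\theta_k$, where $y_k=a+\int\pi_kf_0/\int\pi_k$. Denote its bias by $b_k(\theta)$. The portfolio risk is at least the squared norm of the bias vector of the prices, so Bessel's inequality gives

$$R(\hat f,f_\theta)\ge c\,nt^5\sum_kb_k(\theta)^2 .$$

Write $b=\max_{\theta_k}|b_k(\theta)|$. Call cell $k$ *biased* if $b\ge ca$ for all values of the other coordinates. If $N'$ cells are biased, averaging over $\theta$ yields

$$\max_\theta R(\hat f,f_\theta)\ge c\,N'nt^{2\beta+5}.\tag{4}$$

So far we have not used positivity. In Steps 3 and 4, $\hat f$ is a density, so $0\le T_k\le C/t$. We place the cells in $\{f_0\le m\}$, where A3 leaves room for at least $\ell(m)/t-C$ of them. We take $t\le h_n$ and $m\ge\delta_n$, so that $a\le m$ and $a\le y_k\le2m$.

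**Step 3: cells below the noise level.** Take $m=\delta_n$ and $t=c_2h_n$. Since $T_k\ge0$, the Cauchy-Schwarz inequality gives

$$e^{-\rho^2}(\mathbb E_0T_k)^2\le\mathbb E_-T_k\;\mathbb E_+T_k .$$

If $b\le y_k$, it follows that $(1-\rho^2)(y_k-b)^2\le(y_k+b)^2-a^2$. Hence

$$a^2\le4y_kb+\rho^2y_k^2,$$

and this inequality is trivial if $b>y_k$. By (1) and (3), $\rho y_k\le Cc_2^{5/2}a\le a/2$ for a small fixed $c_2\le1/2$. Therefore $b\ge3a^2/(32\delta_n)\ge ca$. Every cell is biased, and (4) gives $\mathcal R_n\ge c\,\ell(\delta_n)/h_n-C$.

**Step 4: cells at level $m$.** Take $t=c_3(nm^2\log n)^{-1/5}$ and $z^2=8(\beta+1)\log n$. For a small fixed $c_3$, (3) gives $\rho z\le a/(32m)$.

Suppose that $b\le a/4$. Then $\mathbb E_0T_k\le3m$. Splitting according to whether $\zeta\le z$, we obtain

$$\frac a2\le\mathbb E_+T_k-\mathbb E_0T_k\le(e^{\rho z}-1)\,3m+\frac Ct\,\mathbb P_+(\zeta>z)\le\frac{3a}{16}+\frac Ct\,n^{-\beta-1}.$$

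The last term is $o(a)$ because $t\ge n^{-1/4}$, which is a contradiction. Every cell is thus biased, and (4) gives $\mathcal R_n\ge c\,nt^{2\beta+4}\ell(m)-C$. This is (2), apart from the term $-C$.

**Step 5: removing the term $-C$.** The price vectors for $u=0$ and $u=n^{-1/2}$ differ by a vector $v$ with $|v|\asymp1$. The two laws have bounded Kullback-Leibler divergence, and the prices of the portfolio $v/|v|$ differ by $|v|$. Le Cam's two-point bound gives $\mathcal R_n\ge c$. Combining this with Steps 3 and 4 proves the lemma. ∎

### A.3 The general upper bound

**Lemma 2.** *Let $F:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous. Under A3, for $0<t\le1$ and $M\ge1$,*
$$\sum_{0\le k\le1/t}F\Big(\inf_{|s-kt|\le Mt}f_0(s)\Big)\le CM+\frac1t\int_0^1F(f_0(s))\,ds .$$

*Proof.* By integrating over level sets, it suffices to take $F=1_{[0,y)}$. The sum then counts the intervals that meet $\{s\in[0,1]:f_0(s)<y\}$. This set has a bounded number of components, and a component of length $l$ meets at most $l/t+2M+1$ of the intervals. ∎

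**Lemma 3.** *Under A1, if $\hat f$ is obtained from any random $G\in L^2[0,1]$ by the third step of Section 2.3, then*
$$R(\hat f,f)\le C\Big[1+n\sup_{\|W\|=1}\operatorname{Var}\langle W,G\rangle+n\|\mathbb EG-P_f\|^2+n\,\mathbb E\operatorname{dist}(G,\mathcal C)^2\Big].$$

*Proof.* Let $\hat P$ be the projection of $G$ and let $|w|=1$. On each bin, let $W$ be the total weight of the strikes in the bin divided by the bin length. By A1, $\|W\|^2\le Cn$. Since $\hat P-P_f$ is 1-Lipschitz and $\sum|w_i|\le\sqrt n$, the pricing error of $w$ differs from $\langle W,\hat P-P_f\rangle$ by at most $C$. Now write $\hat P-P_f=(G-P_f)+(\hat P-G)$ and use $\|\hat P-G\|=\operatorname{dist}(G,\mathcal C)$. ∎

**Lemma 4.** *Under A1–A4, the estimator of Section 2.3 has $\sup_{\mathcal F}R\le C\Psi_n$.*

*Proof.* Put $\gamma_{jk}=\langle P_u,\psi_{jk}\rangle$ and $\bar\gamma_{jk}=\mathbb EX_{jk}$. Since $P_u$ is 1-Lipschitz, $\sup|\mathbb E\bar Y-P_u|\le Cn^{-1/2}$. Hence $|\bar\gamma_{jk}-\gamma_{jk}|\le Cn^{-1/2}2^{-j/2}$. Since $P_u$ is bounded in $C^{\beta+2}$, Taylor's formula gives $|\gamma_{jk}|\le C2^{-j(\beta+5/2)}$ for all $j$. By Bessel's inequality and the choice of $J'$,

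$$|\bar\gamma_{jk}|\le C2^{-j(\beta+5/2)}\ \ (j\le J'),\qquad\sum_{j,k}(\bar\gamma_{jk}-\gamma_{jk})^2+\sum_{j>J'}\sum_k\gamma_{jk}^2\le\frac Cn.\tag{5}$$

We bound the three terms of Lemma 3.

**Variance.** By A1, the map $Y\mapsto\bar Y$ is $Cn^{-1/2}$-Lipschitz from $\mathbb R^n$ to $L^2[0,1]$. So is $Y\mapsto G$, because clipping is a contraction. By the Poincaré inequality, the variance term is bounded. Also $\operatorname{Var}X_{jk}\le C/n$.

**Bias.** For a centered normal $\zeta$, the function $x\mapsto\mathbb E[x+\zeta]_d-x$ vanishes at zero and has derivative $-\mathbb P(|x+\zeta|>d)$ almost everywhere. Its absolute value is thus at most $|x|\,\mathbb P(|x|+|\zeta|>d)$. For $J<j\le J'$ we have $|\bar\gamma_{jk}|\le Cn^{-1/2}$, so Markov's inequality of order $2p$ gives

$$\big|\mathbb E[X_{jk}]_{d_{jk}}-\bar\gamma_{jk}\big|\le C|\bar\gamma_{jk}|\min(1,\tau_j/m_{jk})^p .$$

By (1), (5) and Lemma 2, the contribution of clipping at level $j$ to the bias term is at most

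$$Cn2^{-j(2\beta+5)}+Cn^{1-p/2}\int_0^1\tau_j^{-p}\min(1,\tau_j/f_0)^{2p}.\tag{6}$$

The first terms sum to $O(1)$ over $j>J$. Since $\tau_j$ is geometric,

$$\sum_{j>J}\tau_j^{-p}\min(1,\tau_j/y)^{2p}\le C\max(y,\delta_n)^{-p}.$$

Together with (5), this bounds the bias term by $C\Psi_n$.

**Distance to $\mathcal C$.** At each level, a bounded number of the $I_{jk}$ contain a given point $s$. For small $c_*$, therefore,

$$|H''(s)|\le Cc_*\sum_{j:\,\tau_j\le f_0(s)}\sqrt{\tau_jf_0(s)}\le f_0(s)/4.\tag{7}$$

Write $G=P_f+e+H$, where

$$e=\sum_{j\le J}\sum_k(X_{jk}-\gamma_{jk})\psi_{jk}-\sum_{j>J}\sum_k\gamma_{jk}\psi_{jk}.$$

Let $t=2^{-J}$. Take a smooth partition of unity $\chi_k(s)=\chi(s/t-k)$, $0\le k\le2^J$, with $\chi_k$ supported in $Q_k=[(k-1)t,(k+1)t]$. Put

$$m_k=\inf_{Q_k}f_0,\qquad\Delta_k=\sum_{r=0}^2t^{r-2}\sup_{Q_k\cap[0,1]}|e^{(r)}|.$$

Then $|(\chi_ke)''|\le C_1\Delta_k$ and $\|\chi_ke\|^2\le2t^5\Delta_k^2$. At each level $j\le J$, a bounded number of basis functions meet $Q_k$. By Minkowski's inequality,

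$$(\mathbb E\Delta_k^{2+p})^{1/(2+p)}\le C\sum_{r=0}^2t^{r-2}\Big(\sum_{j\le J}n^{-1/2}2^{j(r+1/2)}+\sum_{j>J}2^{-j(\beta+2-r)}\Big)\le C\delta_n .$$

Call $k$ *good* if $4C_1\Delta_k<m_k$, and define

$$V=P_f+\sum_{k\text{ good}}\chi_ke+H .$$

At most two of the $\chi_k$ overlap, so the second derivative of the middle term is at least $-f_0/2$. By (7), $V''\ge f_0/4\ge0$ almost everywhere. Moreover, $V=P_f$ near $0$ and $1$, because $m_k$ and $m_{jk}$ vanish for intervals that contain an endpoint. Hence $V\in\mathcal C$.

The difference $G-V$ is the sum of $\chi_ke$ over the indices that are not good. By Markov's inequality, (1) and Lemma 2,

$$n\,\mathbb E\|G-V\|^2\le Cnt^5\sum_k\mathbb E\big[\Delta_k^2\,1\{4C_1\Delta_k\ge m_k\}\big]\le C\sum_k\min(1,\delta_n/m_k)^p\le C\Psi_n.\tag{8}$$

Lemma 3 completes the proof. ∎

The moment bound on $\Delta_k$ holds for every fixed order. Consequently, the second inequality in (8) also holds with any fixed $p'>p$ in place of $p$.

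### A.4 The logarithmic gain

**Lemma 5.** *Assume A1–A4, $\beta<1/2$, and $\int_0^1f_0^{-p'}<\infty$ for some $p'>p$. Then $\mathcal R_n\le C\Theta_n$, where $\Theta_n=n^{1-p/2}(\log n)^{-p/2}$.*

*Proof.* We may assume $p'\le2p$. Set

$$\eta=\min(\beta,1-2\beta)/40,\qquad\lambda=\sqrt{\eta\log n},\qquad M=n^\eta .$$

Then $p<2$ and $1-p/2\ge8\eta$. Call a level $j\le J'$ *fine* if $\tau_j\ge n^{-\eta}$. Fine levels exceed $J$. We delete them from $H$ and replace them by a new term $H^*$.

**Construction.** The fine $X_{jk}$ are jointly normal with a known covariance matrix $\Sigma\preceq\epsilon^2I$, where $\epsilon=Cn^{-1/2}$. Adding independent $\mathcal N(0,\epsilon^2I-\Sigma)$ noise gives independent variables $X^*_{jk}\sim\mathcal N(\bar\gamma_{jk},\epsilon^2)$. At the end, we average the estimated density over this noise. By Jensen's inequality, this does not increase the risk.

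Let $I^*_{jk}$ have the same center as $I_{jk}$ and $M$ times its length. Call a fine index $(j,k)$ *active* if $\tau_j\le c^*\lambda\inf_{I^*_{jk}}f_0$, where $c^*$ is a small constant. Then $I^*_{jk}\subset(0,1)$. With $\varphi$ and $\bar\Phi$ the standard normal density and upper tail, put

$$S_{jk}=\frac{\epsilon\,\operatorname{sign}(X^*_{jk})}{2\varphi(\lambda)}\,1\{|X^*_{jk}|>\lambda\epsilon\},\qquad\bar S=\frac{\epsilon\,\bar\Phi(\lambda)}{\varphi(\lambda)}\le\frac\epsilon\lambda .$$

Let $\Gamma_{jk}$ be the function with Lipschitz derivative that vanishes outside $I^*_{jk}$ and satisfies

$$\Gamma_{jk}''=D2^{5j/2}\big(1_{I_{jk}}-M^{-1}1_{I^*_{jk}}\big).$$

It exists because the right side has zero integral and zero first moment. We have $|\Gamma_{jk}|\le CM2^{j/2}$, so $\|\Gamma_{jk}\|^2\le CM^3$. At most $CM$ of these functions overlap at a given level. Thus, for all real $z_k$,

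$$\Big\|\sum_kz_k\Gamma_{jk}\Big\|^2\le CM^4\sum_kz_k^2.\tag{9}$$

Define

$$H^*=\sum_{(j,k)\text{ active}}\big[S_{jk}\psi_{jk}+(|S_{jk}|-\bar S)\Gamma_{jk}\big].$$

We apply Lemma 3 to the modified $G=P_f+e+H+H^*$.

**Variance.** The terms of $H^*$ are independent, and $|S_{jk}|\le C\epsilon n^{\eta/2}$. By (9) and duality, $\sum_k\langle W,\Gamma_{jk}\rangle^2\le CM^4$ when $\|W\|=1$. Hence $n\operatorname{Var}\langle W,H^*\rangle\le Cn^{5\eta}\log n=o(\Theta_n)$. The variance of the rest of $G$ is bounded as in Lemma 4.

**Bias.** Apart from the $O(1)$ terms in (5), there are three contributions.

First, consider the levels that remain in $H$. Use $\min(1,x)^{2p}\le x^{p'}$ in (6). Their total contribution is at most $C+Cn^{1-p/2-\eta(p'-p)}=o(\Theta_n)$.

Second, consider the inactive fine indices, whose coefficients are estimated by zero. By (1), (5) and Lemma 2, they contribute at most

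$$CM+Cn^{1-p/2}\int_0^1\sum_j\tau_j^{-p}\,1\{\tau_j>c^*\lambda f_0\}\le CM+Cn^{1-p/2}\lambda^{-p}\int_0^1f_0^{-p}\le C\Theta_n .$$

Third, consider an active index and let $x=\bar\gamma_{jk}/\epsilon$. Since $2^{-j}=(n\tau_j^2)^{-1/5}$ and $\beta\ge40\eta$, (5) gives $|x|\le C2^{-j\beta}/\tau_j\le Cn^{-6\eta}$. Expanding $\bar\Phi(\lambda\pm x)$ to second order yields

$$|\mathbb ES_{jk}-\bar\gamma_{jk}|+\big|\mathbb E|S_{jk}|-\bar S\big|\le C\epsilon\lambda x^2\le C\lambda n^{-6\eta}|\bar\gamma_{jk}| .$$

By (1) and (5), $n\sum_k\bar\gamma_{jk}^2\le Cn^{1-p/2}\tau_j^{-p}$. Apply (9) at each level and the triangle inequality across levels. The active indices contribute at most

$$CM^4\lambda^2n^{-12\eta}\,n^{1-p/2+p\eta}=o(\Theta_n).$$

**Distance to $\mathcal C$.** Since $|\psi_{jk}''|\le D2^{5j/2}1_{I_{jk}}$, each term of $H^*$ has second derivative at least

$$-D2^{5j/2}\big(\bar S\,1_{I_{jk}}+M^{-1}|S_{jk}|\,1_{I^*_{jk}}\big).\tag{10}$$

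We have $\mathbb P(S_{jk}\ne0)\le C\bar\Phi(\lambda)$ and $M\bar\Phi(\lambda)\ge n^{\eta/3}$. Apply Chernoff's bound to the number of nonzero $S_{jk}$ in each window of $\lceil2DM\rceil+1$ consecutive indices. A union bound gives an event $\Omega$, of probability at least $1-\exp(-n^{\eta/4})$, on which $\sum_k|S_{jk}|\le CM\bar S$ for every window at every fine level.

On $\Omega$, (10) shows that level $j$ contributes at least $-C\tau_j/\lambda$ to $(H^*)''(s)$. It contributes nothing unless $\tau_j\le c^*\lambda f_0(s)$. Summing over $j$ gives $(H^*)''\ge-Cc^*f_0\ge-f_0/4$ for small $c^*$.

Define $V$ as in Lemma 4, using the reduced $H$. Then $V\in\mathcal C$ always, and $V+H^*\in\mathcal C$ on $\Omega$. Outside $\Omega$, $\|H^*\|$ is bounded by a power of $n$, so this event contributes $o(1)$. By (8) with exponent $p'$ and Lemma 2,

$$n\,\mathbb E\operatorname{dist}(G,\mathcal C)^2\le C+Ch_n^{-1}\delta_n^{p'}\int_0^1f_0^{-p'}\le C+Cn^{1-p/2}\delta_n^{p'-p}=o(\Theta_n).\qquad∎$$

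### A.5 Proofs of Proposition 2 and Corollary 1

(i) Lemma 4 gives the upper bound, and Lemma 1 gives the second lower bound. Next, $\int_0^1\max(f_0,\delta_n)^{-p}\le2^p\sum_mm^{-p}\ell(m)$, where $m$ runs over the $O(\log n)$ numbers $2^i\delta_n\le1+2\sup f_0$ with $i\ge0$. Applying (2) to the largest term gives the first lower bound.

(ii) By (1),

$$\Psi_n-1=\frac1{h_n}\int_1^\infty px^{-p-1}\ell(x\delta_n)\,dx\le C\,\frac{\ell(\delta_n)}{h_n},$$

so the bounds in (i) match.

(iii) The lower bound follows from Lemma 1 with $m=1+\sup f_0$. If $\beta\ge1/2$, then $\Psi_n$ is bounded. If $\beta<1/2$, Lemma 5 applies.

For the corollary, the zero floor has $\ell\equiv1$. A lognormal density is a constant times $\exp\{-(\log s-\log s_0)^2/(2\nu^2)\}$, where $s_0$ is its mode. Therefore $\ell(y)\asymp\exp(-\nu\sqrt{2\log_+(1/y)})$, and (ii) applies with any $p'\in(0,p)$.

For $f_0=As^q$ with $q>0$, we have $\ell(y)=\min\{1,(y/A)^{1/q}\}$. Part (ii) applies if $q>1/p=q^*$, and part (iii) applies if $0\le q<q^*$. If $q=q^*$, then $\ell(\delta_n)/h_n\asymp n^{1-p/2}$ and $\Psi_n\asymp1+n^{1-p/2}\log n$, and we use (i). ∎

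### A.6 Proof of Proposition 3

Write $\hat f(s)=\sum_iY_il_i(s)$, and put $v(s)=\sigma|l(s)|$ and $\bar v=\int_0^{1/2}v$. When $u=0$, we have $\mathbb E\hat f_+=v/\sqrt{2\pi}$. Every put with strike above $3/4$ then has bias at least $c\bar v$, so the risk is at least $cn\bar v^2$.

Now use Steps 1 and 2 of Lemma 1 for $\hat f_+$, with $t=n^{-1/(2\beta+9)}$ and $\lfloor1/(2t)\rfloor$ cells in $(0,1/2)$. With the errors held fixed, changing $\theta_k$ from 0 to 1 moves $\hat f_+(s)$ by at most $\rho v(s)$. On at least half of the cells, the average of $v$ is at most $C\bar v$. For these cells, (3) shows that $\mathbb ET_k$ moves by at most $Ca\sqrt{nt^5}\,\bar v$, while its target moves by $a$.

If $nt^5\bar v^2$ is below a small constant, these cells are biased, and (4) gives a risk of at least $cnt^{2\beta+4}=ct^{-5}$. Otherwise $cn\bar v^2\ge ct^{-5}$. Since $t^{-5}=n^{5/(2\beta+9)}$, the first claim follows.

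For the second claim, each positive eigenvalue $x$ of $\hat K$ gives the map $Y\mapsto\hat f_\alpha$ a singular value of at most $\min(1,x/\alpha)/\sqrt{nx}$. Its squared Hilbert-Schmidt norm is thus at most $1/(n\alpha^2)\to0$, and its squared operator norm is at most $1/(n\alpha)=o(n^{-1/2})$. For the densities used above, $\|\mathbb E\hat f_\alpha\|\le\|u\|\le Ca\to0$. Gaussian concentration gives $\mathbb P(\|\hat f_\alpha\|\ge1)\le e^{-\sqrt n}$.

Outside this event, $\int(\hat f_\alpha)_+<1$, so the price vectors of $\ddot f_\alpha$ and $(\hat f_\alpha)_+$ differ by at most $n^{-1/2}$ in norm. On the event, they differ by at most $\sqrt n(1+\|\hat f_\alpha\|)$. The square roots of the two risks therefore differ by $o(1)$. ∎

### A.7 Proof of Proposition 4

For the upper bound, choose $P\in\mathcal C$ to minimize the largest value of $|\sum_iw_i(P(\kappa_i)-Y_i)|$ over the book, and turn it into a density as in Section 2.3. Since $P_f\in\mathcal C$, each pricing error is at most $2\max_w|\sum_iw_i\varepsilon_i|+n^{-1/2}$. The expected square of this bound is at most $C\log B$.

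For the lower bound, use Step 3 of Lemma 1 with $N=\lfloor\log_2B\rfloor$ cells. Take the book of the $2^N$ portfolios $N^{-1/2}\sum_k\pm w^k$. Every cell is biased, so averaging over $\theta$ shows that $\sum_k|b_k(\theta)|\ge cNa$ for some $\theta$. The portfolio whose signs agree with those of the $b_k(\theta)$ has bias at least $c\sqrt{nt^5}\,a\sqrt N\ge c\sqrt N$. ∎

## References

Abowd, J., et al. (2021). An uncertainty principle is a price of privacy-preserving microdata. *Advances in Neural Information Processing Systems*, 34. arXiv:2110.13239.

Aït-Sahalia, Y., & Duarte, J. (2003). Nonparametric option pricing under shape restrictions. *Journal of Econometrics*, 116, 9–47.

Bickel, P. J., & Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31, 1033–1053.

Bondarenko, O. (2003). Estimation of risk-neutral densities using positive convolution approximation. *Journal of Econometrics*, 116, 85–112.

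Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Carrasco, M., & Tsafack, I. (2022). Risk neutral density estimation with a functional linear model. Working paper, University of Montreal.

Cohen, A., Daubechies, I., & Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1, 54–81.

Cohen, S. N., Reisinger, C., & Wang, S. (2020). Detecting and repairing arbitrage in traded option prices. arXiv:2008.09454.

Derumigny, A., & Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51, 1510–1541.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

Fengler, M. R. (2009). Arbitrage-free smoothing of the implied volatility surface. *Quantitative Finance*, 9, 417–428.

Glad, I., Hjort, N. L., & Ushakov, N. (2003). Correction of density estimators that are not densities. *Scandinavian Journal of Statistics*, 30, 415–427.

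Lim, T., & Zhang, Y. (2026). Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23, 824–835.

Mammen, E., Marron, J. S., Turlach, B. A., & Wand, M. P. (2001). A general projection framework for constrained smoothing. *Statistical Science*, 16, 232–248.

Somekh-Baruch, A., Leshem, A., & Saligrama, V. (2016). On the non-existence of unbiased estimators in constrained estimation problems. arXiv:1609.07415.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

Yatchew, A., & Härdle, W. (2006). Nonparametric state price density estimation using constrained least squares and the bootstrap. *Journal of Econometrics*, 133, 579–599.

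Zhong, T. (2026). Quantifying repair risk in crypto option surfaces. arXiv:2611.00958.
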